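# Exact Regret Constants for Rested and Restless Hidden Markov RATs with Handover Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user device must choose among radio access technologies (RATs) whose rates follow unknown hidden Markov chains, and it pays for every handover. Wang, Dutta, Buccapatnam and Chiang proved an $O(\ln t)$ bound on its total regret, assuming that idle channels are frozen (rested) and that an eigenvalue gap is known. We allow idle channels to keep changing (restless) and determine the exact coefficient of $\ln t$. Total regret here is handover cost plus the time spent on inferior RATs, weighted by their gaps to the best mean rate. For a finite rate set and a unique best RAT, we treat two models: rested or restless channels with a known gap and number of states, and restless channels about which nothing is known. In each model one policy attains the coefficient on every instance, and no uniformly good policy does better from a stationary start. For restless channels the coefficient depends on the handover costs. For two on/off channels we give it in closed form, and show that making only $o(\ln t)$ handovers can lose an arbitrarily large factor. The results are asymptotic, and the policy is not computationally efficient.**

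## I. Introduction

In a heterogeneous network (HetNet), a user equipment (UE) can attach to one of several RATs. Millimeter wave (mmWave) links move between line-of-sight, non-line-of-sight and outage states, so their successive rates are dependent. The UE has to learn which RAT is best from these rates while paying for each handover.

Wang et al. [1] cast this as a bandit problem with hidden Markov arms. Their Theorem 1 gives $O(\ln t)$ total regret with $o(\ln t)$ switches. It assumes that a channel stops evolving when the UE leaves it, it needs a known eigenvalue gap $\varepsilon$, and its coefficient has no matching lower bound. We ask: *what is the smallest achievable total regret when idle channels may keep changing?*

A rested channel produces the same rates however its visits are spaced, so samples can be grouped into long blocks without losing information. A restless channel forgets its state while the UE is away. The first sample of a new visit can then be far more informative than one more sample in the current visit. Handovers buy information, and an optimal policy must decide how many to buy.

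Our contributions are the following.

- We define a constant $C^*(\theta)$, the least regret per unit of information over finite experiments. It covers hidden states, non-reversible chains and RAT-specific handover costs (Section III-A).
- We give a policy that attains $C^*(\theta)$ and prove a matching lower bound for stationary starts. For restless channels, both results hold without any knowledge of the gap or the number of states (Sections III-B and III-C).
- When the gap and the number of states are known, we show that $C^*\le\sum_j 2/(\varepsilon\Delta_j)$ for rested and restless channels alike, where $\Delta_j$ is the gap in mean rate. With peak rate 1, the coefficient in [1] is at least $\sum_j 9216/(\varepsilon^2\Delta_j)$ (Section III-C).
- We evaluate $C^*$ in several cases. For two on/off channels we find the exact handover cost below which $o(\ln t)$ switching is suboptimal (Section IV).

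## II. System Model

### A. Channels and Prior Knowledge

There are $M\ge2$ RATs and a finite rate set $\mathcal X\subset[0,1]$ that contains the peak rate 1. A *channel* $\lambda$ consists of:

- an irreducible aperiodic transition matrix $P$ on a finite state set, with stationary law $\pi$;
- a rate distribution $g(s,\cdot)$ on $\mathcal X$ for each state $s$;
- a type, *rested* or *restless*.

In each slot the UE plays one RAT and sees a rate drawn from $g(s,\cdot)$, where $s$ is that RAT's hidden state. A rested channel makes a transition after each slot in which it is played. A restless channel makes one after every slot. Different RATs use independent randomness. We write $\mu(\lambda)$ for the stationary mean rate.

The UE knows a class $\Theta_j$ containing the channel of RAT $j$. We consider two models.

**Model A (known gap).** All channels in $\Theta_j$ have $S_j$ states, and $P^*P$ has eigenvalue gap at least $\varepsilon>0$, where $P^*$ is the adjoint of $P$ in $L^2(\pi)$. The main examples are all such rested channels (the setting of [1]), all such restless channels, and the union of the two.

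We also allow subclasses, subject to a regularity condition. Each $g$ vanishes outside a fixed set of permitted (state, rate) pairs, in which every rate appears. Call a channel *full* if $P$ is entrywise positive and $g$ is positive on the permitted pairs. For each $y<1$, we require every point of the closure of $\Theta_j$ with mean at least $y$ to be a limit of full members with mean greater than $y$.

The main examples satisfy this condition. Mixing $P$ with $\mathbf 1\pi$ preserves $\pi$ and the gap bound, and $g$ can be mixed with a full-support law of mean greater than $y$.

**Model B (no knowledge).** Each $\Theta_j$ is the set of all restless channels, with any number of states and any mixing speed.

### B. Regret

An *instance* is a vector $\theta\in\prod_j\Theta_j$ with a unique best RAT $j^*$, whose mean satisfies $\mu^*<1$. Put $\mu^j=\mu(\theta_j)$ and $\Delta_j=\mu^*-\mu^j$.

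Associating with RAT $j$ costs $c_a^j\ge0$, and dissociating costs $c_d^j\ge0$. These costs are known. Write $c_j=c_a^j+c_d^j$ and $c_*=c_{j^*}$. Let $T^j(t)$, $s_a^j(t)$ and $s_d^j(t)$ count plays, associations and dissociations up to time $t$. The total regret is

$$R(t)=\sum_j\Delta_j\,E[T^j(t)]+\sum_j\Big(c_a^jE[s_a^j(t)]+c_d^jE[s_d^j(t)]\Big).\tag{1}$$

This is the quantity bounded in [1]. A policy is *uniformly good* if $R(t)=o(t^a)$ for every $a>0$ and every instance started from stationarity.

By the Poisson equation, the first sum in (1) differs from the expected throughput shortfall relative to $t\mu^*$ by $O(1)$ per visit to a restless RAT, plus $O(1)$. So $R(t)=O(\ln t)$ implies that the shortfall is $O(\ln t)$. Our exact constants concern (1). With restless channels, a policy that tracks the states can sometimes earn more than the best single RAT, and we do not study that stronger benchmark.

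## III. Online Learning for RAT Selection

### A. Problem Formulation

An *experiment* $\xi$ with *home* $i$ is a rule for choosing RATs during a bounded number of slots. It may use a finite-valued random seed and the rates it sees on RATs other than $i$. Its *record* $h$ lists the seed, the RATs played and those rates.

Let $n_j(h)$ count the plays of RAT $j$, and put $n(h)=\sum_{j\ne i}n_j(h)$. Let $c(h)$ be the handover cost, with the UE at home just before and just after the experiment. When the home is $j^*$, the loss of a record is

$$\ell(h)=c(h)+\sum_{j\ne j^*}\Delta_jn_j(h).$$

For $\lambda\in\Theta_j$, let $p_\lambda(h)$ be the likelihood of the rates of RAT $j$ at the recorded slots, from a stationary start. Put $\bar p_\lambda=p_\lambda$ if $\lambda$ is restless. If $\lambda$ is rested, let $\bar p_\lambda(h)$ be the largest such likelihood over initial states.

Let $E_s$ denote expectation under $\theta$ when the restless RATs start from stationarity and the rested RATs start from the state vector $s$. For an experiment with home $j^*$, define

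$$\ell(\xi)=\max_sE_s[\ell(h)],\qquad I(\xi)=\min_s\ \min_{j\ne j^*}\ \inf_{\substack{\lambda\in\Theta_j\\ \mu(\lambda)>\mu^*}}E_s\Big[\ln\frac{p_{\theta_j}(h)}{\bar p_\lambda(h)}\Big],$$

$$C^*(\theta)=\inf_{\xi:\,I(\xi)>0}\frac{\ell(\xi)}{I(\xi)}.\tag{2}$$

When all classes are restless, $I(\xi)$ is the smallest Kullback–Leibler divergence from the true law of the record to its law after one inferior RAT has been made the best.

### B. Network Selection Algorithm

The best experiment depends on hidden parameters that need not be identifiable. Our policy avoids estimating them. Each candidate experiment declares how it will perform, and it is used only while it keeps that promise.

A *probe* $D$ consists of a home $i$, an experiment, a *level* $y$, finitely many real *scores* $f(h)$, and *promises* $\gamma>0$, $\bar c\ge0$ and $\bar n_j\ge0$ for $j\ne i$. All these numbers, including the seed probabilities, are rational. A probe must satisfy the following condition.

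> *Validity.* For every $j\ne i$ and every $\lambda\in\Theta_j$ with $\mu(\lambda)>y$, one of the scores has $E[e^{f}]\le1$ whenever RAT $j$ follows $\lambda$. RAT $j$ starts from stationarity if $\lambda$ is restless, and from any state if $\lambda$ is rested. The channels and initial states of the other RATs are arbitrary.

Enumerate the probes. The *size* of a probe is the largest of its position in the enumeration, its length, the values $|f(h)|$, its promises, and $1/\gamma$. The pool $\mathcal D_k$ consists of the probes of size at most $\ln k$.

Let $N_D$ be the number of trials of $D$ so far. The probe is *solvent* in frame $k$ if, summed over these trials:

- each score is at least $\gamma N_D-\sqrt k$;
- the handover cost is at most $\bar cN_D+\sqrt k$;
- the number of plays of each $j\ne i$ is at most $\bar n_jN_D+\sqrt k$.

**Algorithm 1: Probe-based HetNet Selection (PHS)**

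Start with incumbent $i=1$. For frames $k=1,2,\dots$:

1. If $k\in\{1,2,4,8,\dots\}$, play each RAT for $\lceil\sqrt k\rceil$ consecutive slots and store these sample means as $\hat\mu^j$.
2. Play $i$ for $\lceil e^k\rceil$ slots. Let $y_k$ be the mean rate in these slots minus $1/k$. A probe is *eligible* if it lies in $\mathcal D_k$, has home $i$, and has level at most $y_k$.
3. While $\sum_{D\text{ eligible}}\gamma_DN_D<k+k^{3/4}$ and some eligible probe is solvent:
   - choose a solvent eligible probe minimizing $\big(\bar c+\sum_{j\ne i}(\hat\mu^i-\hat\mu^j)\bar n_j\big)/\gamma$;
   - play $i$ for $k$ slots, then run one trial of that probe.
4. If the sum is still below $k+k^{3/4}$, play each RAT for $k^2$ consecutive slots. The RAT with the best mean in these slots becomes the incumbent.

The wait in Step 3 grows with $k$, so it eventually exceeds the mixing time of any fixed channel. It causes no regret when the incumbent is $j^*$.

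### C. Matching Bounds on the Total Regret

**Theorem 1.** *Consider Model A or Model B with any handover costs. For every instance $\theta$, we have $0<C^*(\theta)<\infty$, and the following hold.*

*i) From any initial states, PHS satisfies*
$$R(t)\le[C^*(\theta)+o(1)]\ln t.\tag{3}$$

*ii) From a stationary start, every uniformly good policy satisfies*
$$R(t)\ge[C^*(\theta)-o(1)]\ln t.\tag{4}$$

*iii) In Model A,*
$$C^*(\theta)\le\sum_{j\ne j^*}\frac{2}{\varepsilon\Delta_j}.\tag{5}$$
*In Model B, and in Model A when all classes are restless,*
$$C^*(\theta)\le\sum_{j\ne j^*}\frac{\Delta_j+c_j+c_*}{2\Delta_j^2}.\tag{6}$$

*Proof (Sketch):* Validity makes a wrong incumbent unlikely to survive frame $k$. Solvency keeps the actual loss close to the promised loss, and a nearly optimal probe stays solvent with high probability. This gives (3).

For (4) in Model A, a compactness argument turns any uniformly good policy into an experiment that is equally efficient. Model B is not compact. There we find least favorable stationary processes by a minimax argument, and then replace them by finite-state channels that work against experiments of every length. Explicit experiments give (5) and (6). Appendix A has the full proof. ∎

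**Remark 1 (rested channels).** Suppose all classes are rested. Run PHS, configured with zero handover costs, on stored rates. When it requests the $n$th rate of RAT $j$ and that rate is not stored, play $j$ for $\lceil\sqrt n\rceil$ slots.

The simulated run has its usual law, and its clock never exceeds real time. If it has used $n$ rates of a RAT, the real run has made $O(\sqrt n)$ visits to that RAT and $O(\sqrt n)$ extra plays. By Jensen's inequality, this policy makes $O(\sqrt{\ln t})$ expected switches and attains the zero-cost value of $C^*$. By (4), $C^*$ therefore does not depend on the handover costs. So in the rested case the $o(\ln t)$ switching guarantee of [1] holds together with (3) and (5).

**Remark 2 (general bounded rates).** A rate $x\in[0,1]$ can be replaced by a Bernoulli variable of mean $x$. This preserves the means and the hidden Markov structure. The coefficients in (5) and (6) are therefore achievable for arbitrary rate distributions on $[0,1]$. Exact optimality is claimed only for finite rate sets.

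## IV. Performance Evaluation

We evaluate (2) analytically. The proofs are in Appendix B.

### A. Two On/Off Channels

Let $M=2$. Each channel is restless, its rate equals its state $x\in\{0,1\}$, and $P=\beta\,\mathrm{Id}+(1-\beta)\mathbf 1\pi$. The memory $\beta\in(0,1)$ is known, and the mean $\pi(1)\in(0,1)$ is unknown. This Gilbert–Elliott class belongs to Model A.

Let $\mu$ and $\pi$ refer to the inferior RAT, and put $\Delta=\mu^*-\mu$ and $c=c_1+c_2$. With $\mathrm{kl}$ the Bernoulli divergence, define

$$d=\mathrm{kl}(\mu,\mu^*),\qquad d_x=\mathrm{kl}\big(\beta x+(1-\beta)\mu,\ \beta x+(1-\beta)\mu^*\big),$$

$$\bar d=\pi(0)d_0+\pi(1)d_1,\qquad m_x=\frac{\pi(x)}{(1-\beta)(1-\pi(x))}.$$

**Proposition 1.** *For this class,*
$$C^*=\min\left\{\frac{\Delta}{\bar d},\ \ \frac{c+\Delta}{d},\ \ \min_{x\in\{0,1\}}\frac{c+\Delta(1+m_x)}{d+m_xd_x}\right\}.\tag{7}$$
*From a stationary start, a uniformly good policy with $o(\ln t)$ expected switches has $R(t)\ge(\Delta/\bar d-o(1))\ln t$. It is therefore strictly suboptimal whenever $C^*<\Delta/\bar d$, which holds exactly when*
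$$c<\Delta\left(\frac{d+\max_xm_x(d_x-\bar d)}{\bar d}-1\right).\tag{8}$$

The terms of (7) correspond to very long visits, one-slot visits, and visits that continue while the rate equals $x$. Convexity gives $\bar d\le(1-\beta)d$. Rare switching thus loses a factor of at least $\Delta/((1-\beta)(c+\Delta))$, which is unbounded as $\beta\to1$.

For example, take $\mu=0.4$, $\mu^*=0.5$, $\beta=0.9$ and $c=0.5$. Then $C^*\approx29.8$, whereas $\Delta/\bar d\approx93.2$. The threshold in (8) is about $1.85$.

### B. Channels with Unknown Dynamics

Let $\nu_j$ be the stationary rate distribution of RAT $j$. For $j\ne j^*$ define

$$K_j=\inf\{\mathrm{KL}(\nu_j\|\nu):\nu\text{ is a law on }\mathcal X\text{ with mean}>\mu^*\},\qquad L_j=\ln\frac{1-\mu^j}{1-\mu^*}.$$

For a positive vector $z$, put

$$\Psi(z)=\sum_{j\ne j^*}\frac{\Delta_j+c_j}{z_j}+\frac{c_*}{\min_{j\ne j^*}z_j}.$$

**Proposition 2.** *In Model B:*

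*i) $\Psi(L)\le C^*\le\Psi(K)$. The two bounds coincide if the inferior RATs have constant rates.*

*ii) For fixed channels, $C^*/\Psi(L)\to1$ as $\max_jc_j\to\infty$.*

*iii) If handovers are free and the inferior RATs are i.i.d., then $C^*=\sum_{j\ne j^*}\Delta_j/K_j$.*

*iv) Let $M=2$ and $c=c_1+c_2>0$. Fix an i.i.d. inferior RAT with mean $\mu$ and variance $\sigma^2>0$. As $\Delta\to0$,*
$$C^*=\frac{\big(\sigma+\sqrt{\sigma^2+2c(1-\mu)}\big)^2+o(1)}{2\Delta}.$$

Part iii) is the classical i.i.d. constant [2], [3]. On i.i.d. instances, protection against unknown dependence is therefore free to first order when handovers are free. Part iv) gives its price when they are not.

## V. Related Work

*RAT Selection:* The closest work is [1], from which we take the hidden Markov rates, the handover costs and the regret criterion. That paper also gives a simple index algorithm and simulations, which we do not attempt to replace.

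*Rested Bandits and Switching Costs:* Exact logarithmic constants go back to [2], [3] for i.i.d. arms and to [4] for one-parameter rested chains. Agrawal, Hegde and Teneketzis [5] showed that switching costs leave the i.i.d. constant unchanged; see also [6]. Graves and Lai [7] obtained a variational constant for controlled Markov chains with observed states and a compact parameter set. Formula (2) is in their spirit. It allows hidden states, arbitrary idle times and, in Model B, a non-compact class.

*Restless Bandits:* The policies of [8], [9], [10] have logarithmic regret against the best single arm, given bounds on the system parameters. Oksanen and Koivunen [11] obtain logarithmic regret with increasingly sparse exploration. For hidden states, Hira et al. [12] prove $O(\ln t)$ regret given a bound on the bias functions. They also show that, without prior knowledge, rarely switching policies have $\omega(\ln t)$ regret. We know of no earlier exact regret constant for restless hidden Markov arms with handover costs. Best-arm identification with observed restless states, where information also depends on idle times, is studied in [13]. The benchmark that tracks the states is studied in [14].

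*Techniques:* Choosing experiments by their information rate is due to Chernoff [15]. Testing an incumbent, with a conservative fallback, follows [7], [16]. Enumerating probes is in the spirit of Levin's universal search [17]. We use the change-of-measure inequality in the form of [18]. Approximating a stationary process by independent blocks is classical [19], and our use of a finite net of reachable beliefs echoes Renault [20].

## VI. Conclusion

We determined the optimal coefficient of $\ln t$ in the total regret (1) for finite rate sets, both for channels of either type with a known gap and state count, and for restless channels with unknown dynamics. Handover costs do not affect this coefficient for rested channels, but they can dominate it for restless ones. An efficient way to approach (2) remains open, as does the corresponding result for a benchmark that tracks the channel states.

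## References

[1] M. Wang, A. Dutta, S. Buccapatnam, and M. Chiang, "Regret-minimizing exploration in HetNets with mmWave," in *Proc. IEEE SECON*, 2016.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] A. Burnetas and M. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, 1996.

[4] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Autom. Control*, 1987.

[5] R. Agrawal, M. Hegde, and D. Teneketzis, "Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost," *IEEE Trans. Autom. Control*, 1988.

[6] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," arXiv:2501.13013, 2025.

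[7] T. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[8] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, 2012.

[9] H. Liu, K. Liu, and Q. Zhao, "Learning in a changing world: Restless multiarmed bandit with unknown dynamics," *IEEE Trans. Inf. Theory*, 2013.

[10] T. Gafni and K. Cohen, "Learning in restless multiarmed bandits via adaptive arm sequencing rules," *IEEE Trans. Autom. Control*, 2021.

[11] J. Oksanen and V. Koivunen, "An order optimal policy for exploiting idle spectrum in cognitive radio networks," *IEEE Trans. Signal Process.*, 2015.

[12] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448, 2026.

[13] P. N. Karthik, V. Y. F. Tan, A. Mukherjee, and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," *IEEE Trans. Inf. Theory*, 2024.

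[14] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," *Theor. Comput. Sci.*, 2014.

[15] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[16] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," in *Proc. ICLR*, 2023.

[17] L. Levin, "Universal sequential search problems," *Probl. Inf. Transm.*, 1973.

[18] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.

[19] P. Shields, *The Ergodic Theory of Discrete Sample Paths*. AMS, 1996.

[20] J. Renault, "Uniform value in dynamic programming," *J. Eur. Math. Soc.*, 2011.

[21] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electron. J. Probab.*, 2015.

[22] J. Fan, B. Jiang, and Q. Sun, "Hoeffding's lemma for general Markov chains and its applications to statistical learning," arXiv:1802.00211.

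## Appendix

### A. Proof of Theorem 1

The letter $C$ denotes a finite constant that may change from line to line. It may depend on the instance, the classes and the costs, but never on time or on the record. Let $\Delta_{\min}=\min_{j\ne j^*}\Delta_j$. Write $P^{(k)}=P^k$ for a restless channel and $P^{(k)}=P$ for a rested one. This is the transition matrix between consecutive plays that are $k$ slots apart. We use four facts.

**(F1)** The probability of a record is $W(h)$ times the likelihood of the rates of RAT $j$, where $W$ does not depend on the law of RAT $j$. Hence $\sum_hW(h)q(h)=1$ for the likelihood $q$ of any rate process. Given the observed history, the hidden states of different RATs are independent.

The positive entries of $\pi$, $g$ and all $P^{(k)}$ of a fixed channel are bounded below. So $p_{\theta_j}(h)\ge e^{-Cn_j(h)}$ on records that can occur. A fixed full channel obeys such a bound on all records.

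**(F2)** If an $S\times S$ matrix $A$ has bounded entries and spectral radius at most $\rho$, where $\rho\ge1/2$, then Schur triangularization gives $\|A^k\|\le C(k+1)^S\rho^k$. In Model A, the matrix $P-\mathbf 1\pi$ has spectral radius at most $\sqrt{1-\varepsilon}$. Therefore

$$|P^k(s,s')-\pi(s')|\le Ce^{-k/C}\tag{9}$$

uniformly on $\Theta_j$ and its closure. On that closure, $\pi$ and $\mu$ are continuous, and $P^{(k)}$ is continuous uniformly in $k$.

**(F3)** For a fixed channel and any initial state, the mean of $n$ consecutive rates deviates from $\mu$ by at least $x$ with probability at most $Ce^{-nx^2/C}$. This is Hoeffding's inequality for finite ergodic chains [21].

**(F4)** The first $t$ slots of a policy define an experiment $\xi_t$ with home $j^*$, whose seed simulates the policy's randomness and the rates of $j^*$. From a stationary start, $E[\ell(h)]\le R(t)+C$.

Suppose the policy is uniformly good, and let $\lambda\in\Theta_j$ have mean in $(\mu^*,1)$. The event $\{T^j(t)\le t/2\}$ has probability $1-o(1)$ under $\theta$. It has probability at most $t^{-1+o(1)}$ when $\theta_j$ is replaced by $\lambda$. Data processing gives

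$$E\big[\ln(p_{\theta_j}(h)/p_\lambda(h))\big]\ge(1-o(1))\ln t.\tag{10}$$

Comparing with one fixed alternative whose likelihood is at least $e^{-Cn_j}$ shows that $I(\xi)\le C\ell(\xi)$. Hence $C^*>0$. Finiteness follows from part iii), whose proof does not use parts i) or ii).

***Proof of 1.i:***

*Step 1: a nearly optimal probe.* Fix $\delta\in(0,1)$ and an experiment $\xi$ with $I(\xi)>0$ and $\ell(\xi)/I(\xi)<C^*+\delta$. Let $\eta>0$ be small. For $j\ne j^*$, let $\mathcal K_j$ be the closure of the set of vectors $(\bar p_\lambda(h))_h$ with $\lambda\in\Theta_j$ and $\mu(\lambda)>\mu^*$. This set is compact.

For each $v\in\mathcal K_j$, choose a vector $u$ that exceeds $v$ in every coordinate and satisfies $E_s\ln(p_{\theta_j}/u)>I(\xi)-\eta$ for all $s$. Finitely many of the open sets $\{v':v'<u\}$ cover $\mathcal K_j$.

For a rational $y<\mu^*$ close enough to $\mu^*$, these sets contain $\bar p_\lambda$ whenever $\mu(\lambda)>y$. Indeed, if $\liminf\mu(\lambda_n)\ge\mu^*$, then every limit point of $\bar p_{\lambda_n}$ lies in $\mathcal K_j$. In Model A this follows from the regularity condition. In Model B, mix the rate distributions of $\lambda_n$ with a vanishing mass at rate 1.

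Take the scores $f=\ln(q_j/u)$, where $q_j=(1-\eta)p_{\theta_j}+\eta|\mathcal X|^{-n_j}$. If $\bar p_\lambda<u$, then (F1) gives $E_\lambda[e^f]\le\sum_hW(h)q_j(h)=1$. So validity holds for any seed distribution. Also $E_s[f]>I(\xi)-\eta+\ln(1-\eta)$.

Round the scores down to nearby rationals, and approximate the seed probabilities by rationals. For small $\eta$, we obtain a probe $D^\circ$ with home $j^*$ and level below $\mu^*$ such that, for all $s$,

$$E_s[f]>\gamma\ \text{ for each score},\qquad E_s[c(h)]<\bar c,\qquad E_s[n_j(h)]<\bar n_j.\tag{11}$$

We also need its *promised ratio* $(\bar c+\sum_j\Delta_j\bar n_j)/\gamma$ to be below $C^*+2\delta$. If no inferior RAT is rested, this holds when the promises are close to the expectations in (11).

With rested RATs, the separate promises might be tight at different states $s$. We remove this dependence before setting the promises. Form a longer experiment from $N$ repetitions, each preceded by a fixed wait at home. Independently before each repetition, with a small rational probability $\alpha$, first play every non-home RAT for $r$ slots and ignore the rates. Here $r$ is chosen so that $P^r$ is positive for all the true channels.

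If the waits redrew the restless states exactly, the rested states at successive repetitions would form an ergodic finite chain. The expected handover cost and play counts per repetition would then converge, as $N\to\infty$, to limits independent of $s$. Their weighted sum is at most $\ell(\xi)+C\alpha$, up to the rounding error. For fixed $N$, sufficiently long waits reproduce these expectations to any accuracy.

For each original score $f$, use the score $\sum_{m=1}^Nf(h_m)-1$, where $h_m$ is the record of repetition $m$. These scores are valid, as we now check. Rested channels occur only in Model A. For a rested $\lambda$, the conditional likelihood of each $h_m$ is at most $\bar p_\lambda<u$. For a restless $\lambda$, (9) shows that long waits make it at most $e^{1/N}u$, uniformly in $\lambda$, because the finitely many vectors $u$ are positive. Iterated conditioning gives validity in both cases.

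Choose $\alpha$ small, then $N$ large, then the wait long. The resulting probe $D^\circ$ satisfies (11) and has promised ratio below $C^*+2\delta$.

*Step 2: deterministic bounds.* The pool $\mathcal D_k$ has at most $\ln k$ members. Up to frame $k$, a probe is run only when $\gamma_DN_D<2k$. So there are $O(k\ln^2k)$ trials in the first $k$ frames, and frame $k$ has between $e^k$ and $e^k+O(k^3)$ slots.

A probe is run only while it is solvent. Up to frame $k$, each of its totals therefore misses its promise by at most $\sqrt k+C\ln k$.

*Step 3: wrong incumbents.* For each probe with home $i\ne j^*$ and level below $\mu^*$, fix a score that is valid for the true channel $\theta_{j^*}$. For $y<\mu^*$, let $Z_{i,y}$ be the running total of these scores over trials with home $i$ and level at most $y$.

If $j^*$ is restless, its conditional state law after $k$ idle slots is at most $(1+Ce^{-k/C})\pi$. For either type, each such trial in frame $k$ therefore has $E[e^f\mid\text{past}]\le1+Ce^{-k/C}$. By Step 2, the product of these factors over all trials is bounded. Ville's maximal inequality gives

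$$\Pr(\sup Z_{i,y}\ge z)\le Ce^{-z}.$$

Suppose frame $k$ has incumbent $i\ne j^*$, has $y_k<\mu^*$, and skips Step 4 of the algorithm. Let $y$ be the largest eligible level. By Step 2,

$$Z_{i,y}\ge k+k^{3/4}-C\sqrt k\ln k.$$

There are at most $\ln k$ possible pairs $(i,y)$. By (F3), the event $y_k\ge\mu^*$ and a wrong choice in the fallback each have probability at most $Ce^{-k^2/C}$.

The incumbent of frame $k+1$ is thus wrong with probability at most $Ce^{-k}/k^2$. Frames with a wrong incumbent contribute $O(1)$ expected regret in total.

*Step 4: the remaining frames.* Constants may now depend on $\delta$ and $D^\circ$. From some fixed frame on, the conditional means in trials of $D^\circ$ satisfy (11) with a fixed margin. The increments are bounded, so Azuma's inequality and a union bound give an exponential tail for the largest shortfall of $D^\circ$. It is therefore insolvent at some point of frame $k$ with probability at most $Ce^{-\sqrt k/C}$.

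Call frame $k$ *normal* if:

- its incumbent is $j^*$;
- $|y_k+1/k-\mu^*|\le1/(4k^2)$;
- each estimated gap is within a factor $1\pm\delta$ of the true gap;
- $D^\circ$ is eligible and solvent throughout.

By Step 3 and (F3), a frame fails to be normal with probability at most $Ce^{-\sqrt k/C}$. A normal frame skips the fallback, and each of its trials has promised ratio at most

$$r_\delta=(C^*+2\delta)\frac{1+\delta}{1-\delta}.$$

The cutoffs $y_k$ are nondecreasing along normal frames. A probe run in one normal frame is therefore eligible in all later normal frames. Apply the loop condition just before the last trial in a normal frame up to $k$. It shows that the promises $\gamma$ of all trials in these frames sum to at most $k+k^{3/4}+\ln k$. Their promised loss is at most $r_\delta$ times this sum.

Fallbacks, and the promised losses of trials in other frames, contribute $O(1)$ in expectation. The actual loss of all trials with home $j^*$ exceeds their promised loss by $O(\sqrt k\ln k)$. Gap estimation costs $O(\sqrt k)$.

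The expected regret through frame $k$ is thus at most $r_\delta k+o(k)$. Take $k=\lceil\ln t\rceil$ and let $\delta\to0$ to obtain (3).

***Proof of 1.ii in Model A:***

*Step 1: finitely many alternatives suffice.* Fix $j\ne j^*$ and $\delta\in(0,1)$. Let $\lambda$ lie in the closure of $\Theta_j$ and have mean at least $\mu^*$. Choose full channels $\lambda_m\to\lambda$ with means above $\mu^*$. Then $P_m\ge e^{-\delta_m}P$ and $g_m\ge e^{-\delta_m}g$ entrywise, with $\delta_m\to0$.

For large $m$, every entry $v'$ of $g_m$ or of any $P_m^{(k)}$, and the corresponding entry $v$ of $\lambda$, satisfy $v'\ge e^{-\delta/2}v^{1+\delta}$. This is immediate for $g$, for rested channels, and for bounded $k$. For restless channels and large $k$, there are two cases.

- In a column with $\pi(s')>0$, the entry $v$ is bounded below, and $v'\to v$ uniformly in $k$.
- In a column with $\pi(s')=0$, (9) gives $v\le e^{-k/C}$. Hence $v'\ge e^{-k\delta_m}v\ge v^{1+\delta}$.

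Fix such an $m$ and put $\lambda'=\lambda_m$. Its permitted entries are bounded below uniformly in $k$. So $v'\ge e^{-\delta}v^{1+\delta}$ holds throughout a neighborhood of $\lambda$. By compactness, a finite set $F_j$ of such channels $\lambda'$ serves all $\lambda\in\Theta_j$ with mean above $\mu^*$.

Let $\hat p_\lambda(h)$ be the sum, over the $S_j^{n_j}$ hidden paths, of the product of the emission and transition factors. It bounds the likelihood from every initial law. Each path has at most $2n_j$ factors, so Hölder's inequality gives

$$(1+\delta)\ln\hat p_\lambda(h)\le\ln p_{\lambda'}(h)+\delta(2+\ln S_j)n_j(h)+C_\delta.$$

Together with (F1), this yields on possible records

$$(1+\delta)\ln\frac{p_{\theta_j}(h)}{\hat p_\lambda(h)}\ge\ln\frac{p_{\theta_j}(h)}{p_{\lambda'}(h)}-C\delta\,n(h)-C_\delta,\tag{12}$$

where $C$ does not depend on $\delta$. Enlarge $C_\delta\ge1$ so that also $|\ln(p_{\theta_j}/p_{\lambda'})|\le C_\delta n(h)$ for all $j$ and $\lambda'\in F_j$.

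*Step 2: from a policy to an experiment.* Precede $\xi_t$ by $r$ plays of each inferior RAT, whose rates $H$ are not used in any decision. Call the result $\xi'_t$. Choose $r$, independently of $t$, so that from every $s$ the law of the remaining record $h$ has density within $1\pm\delta/C_\delta$ of its law under a stationary start.

We have $\bar p_\lambda(Hh)\le\hat p_\lambda(h)$. Also, $p_{\theta_j}(Hh)$ is at least $\min\pi$ times the true likelihood from $s$. Gibbs' inequality, applied against the likelihood $|\mathcal X|^{-r}p_{\theta_j}(h)$, then gives

$$E_s\ln p_{\theta_j}(Hh)\ge E_s\ln p_{\theta_j}(h)-O(1).$$

Apply (12), then (10) to the finitely many $\lambda'$, and use $E[n(h)]\le R(t)/\Delta_{\min}$. We obtain

$$(1+\delta)I(\xi'_t)\ge(1-o(1))\ln t-C\delta R(t),\qquad \ell(\xi'_t)\le(1+\delta)R(t)+O(1).$$

If $\rho=\liminf R(t)/\ln t$ is finite, then $C^*\le(1+\delta)^2\rho/(1-C\delta\rho)$ for small $\delta$. Letting $\delta\to0$ proves (4).

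***Proof of 1.ii in Model B:***

*Step 1: least favorable stationary processes.* Fix $\delta\in(0,1/2)$ and a full-support law $\nu_0$ on $\mathcal X$ with mean above $\mu^*$. Take any stationary rate process with mean at least $\mu^*$. Replace each symbol independently, with probability $\delta$, by a draw from $\nu_0$. Let $\mathcal Q$ be the set of resulting laws.

The set $\mathcal Q$ is convex and weakly compact. Its members have means in $(\mu^*,1)$ and likelihoods at least $e^{-Cn_j}$. In this part of the proof, $C$ may depend on $\delta$.

The replacement lowers a likelihood by a factor of at most $e^{2\delta n_j}$. Define $r$ by $1/r=1/C^*+2\delta/\Delta_{\min}$. By (2), every experiment with home $j^*$ satisfies

$$\min_{j\ne j^*}\ \min_{Q\in\mathcal Q}\ r\,E\ln\frac{p_{\theta_j}(h)}{Q(h)}\le\ell(\xi).$$

Both the expectation and $\ell(\xi)$ are linear in the seed distribution. For any finite family of deterministic experiments, the minimax theorem therefore gives a distribution over pairs $(j,Q)$ that satisfies the averaged inequality for the whole family. Convexity of the divergence lets us merge it into one law $Q_j$ for each $j$.

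Compactness extends this to all experiments. There are weights $a_j\ge0$ summing to one, and laws $Q_j\in\mathcal Q$, such that

$$E[\psi(h)]\le0\ \text{ for every experiment},\qquad \psi(h):=r\sum_{j\ne j^*}a_j\ln\frac{p_{\theta_j}(h)}{Q_j(h)}-\ell(h).\tag{13}$$

By (F1), $|\psi(h)|\le Cn(h)$ on possible records.

*Step 2: non-stationary starts.* Let $b$ be a product law for the initial states of the inferior RATs, and let $p_{b,j}$ be the corresponding true likelihoods. Define

$$\Phi(b,\xi)=E_b\Big[r\sum_{j\ne j^*}a_j\ln\frac{p_{b,j}(h)}{Q_j(h)}-\ell(h)\Big].$$

The difference $\Phi(b,\xi)-E_b[\psi]$ is a weighted sum of divergences with bounded likelihood ratios, so it lies in $[0,C]$.

Suppose first that $b$ has density within $1\pm\eta$ of the stationary law, where $\eta\le1/2$. Then $\ln(p_{b,j}/p_{\theta_j})\le\eta\,\mathbf 1\{n_j\ge1\}$. With (13) and $|\psi|\le Cn$, this gives

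$$\Phi(b,\xi)\le C\eta\,E_b[n(h)].\tag{14}$$

Next, call $b$ *reachable* if it is the conditional law $b_H$ of the next states after some possible finite history $H$ from a stationary start. Consider the experiment that replays the actions of $H$, continues with $\xi$ if the rates match $H$, and otherwise stops.

On a match, $p_{\theta_j}(Hh)=p_{\theta_j}(H)\,p_{b_H,j}(h)$ and $\ell(Hh)\le\ell(H)+\ell(h)$. Stationarity gives $Q_j(Hh)\le Q_j(h)$. So (13) implies $\Pr(H)\,\Phi(b_H,\xi)\le C_H$, where $C_H$ does not depend on $\xi$.

For each $\zeta>0$, finitely many reachable laws are $\zeta$-dense in total variation among all reachable laws. If $\xi$ has length at most $B+1$, then $E_b[\psi]$ is $CB$-Lipschitz in $b$. Hence, for all reachable $b$ and all such $\xi$,

$$\Phi(b,\xi)\le C_\zeta+C\zeta B.\tag{15}$$

*Step 3: finite-state alternatives.* Cut time by a stationary renewal process whose gaps are $B$ or $B+1$, each with probability $1/2$. Fill the blocks with independent words drawn from $Q_j$. With hidden state (word, position), this is an irreducible aperiodic restless channel $\lambda_j$. It has the same mean as $Q_j$.

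Fix an experiment $\xi$. By convexity, the divergence to $\lambda_j$ is at most the average divergence conditional on the cuts. Use the same cuts for all $j$, independent of the true process.

Given the cuts, the log-likelihood ratio splits over blocks. Given also the seed and the past, each block is an experiment started from a reachable law $b$. Its weighted divergence minus its loss is $\Phi$.

Call a cut *close* if an inferior RAT was played in one of the $w$ preceding slots. The expected number of close cuts is at most $wE[n(h)]/B$. Treating blocks as separate experiments adds at most $C$ to the loss at each close cut, and nothing at other cuts.

After a close cut, use (15). For all other blocks, including the first, use (14) with $\eta\le Ce^{-w/C}$. Summing gives

$$r\sum_{j\ne j^*}a_jE\ln\frac{p_{\theta_j}(h)}{p_{\lambda_j}(h)}\le\ell(\xi)+\Big[Ce^{-w/C}+\frac wB(C_\zeta+C+C\zeta B)\Big]E[n(h)].$$

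Choose $w$ large, then $\zeta$ small, then $B$ large, so that the bracket is at most $\delta\Delta_{\min}$. The right side is then at most $(1+\delta)\ell(\xi)$ for every experiment, and the channels $\lambda_j$ are fixed.

Take $\xi=\xi_t$ and apply (10). This gives $\liminf R(t)/\ln t\ge r/(1+\delta)$. Letting $\delta\to0$ proves (4).

***Proof of 1.iii:***

We use [22, Theorem 2.1]. It states that for a stationary chain with operator norm $\kappa<1$ on mean-zero $L^2$ functions, and observations $X_i\in[0,1]$ that are functions of the state,

$$E\exp\Big(z\sum_{i=1}^n(X_i-\mu)\Big)\le\exp\Big(\frac{nz^2}{8}\cdot\frac{1+\kappa}{1-\kappa}\Big)\qquad\text{for all real }z.$$

In Model A, the chain of (state, rate) pairs has $\kappa\le\sqrt{1-\varepsilon}$. The right side is therefore at most $e^{nz^2/(2\varepsilon)}$. Since $\pi$ is positive, the tilted matrix with entries $\sum_xg(s,x)e^{z(x-\mu)}P(s,s')$ has spectral radius at most $e^{z^2/(2\varepsilon)}$. By (F2), for $|z|\le1$, the bound holds from every initial state with an extra factor $C(n+1)^{S_j}$, uniformly over $\Theta_j$.

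Play each inferior RAT for $b_j=\lceil2N/(\varepsilon\Delta_j^2)\rceil$ consecutive slots, and put $f=\varepsilon\Delta_j\sum_i(\mu^*-X_i)$. If $\mu(\lambda)>\mu^*$, Jensen's inequality gives

$$E_s\ln\frac{p_{\theta_j}}{\bar p_\lambda}\ge E_s[f]-\ln\sum_{x\in\mathcal X^{b_j}}\bar p_\lambda(x)e^{f(x)}-C\ge\frac{b_j\varepsilon\Delta_j^2}{2}-O(\ln N).$$

So $I(\xi)\ge N-O(\ln N)$, while $\ell(\xi)=N\sum_{j\ne j^*}2/(\varepsilon\Delta_j)+O(1)$. Letting $N\to\infty$ proves (5).

For restless classes, let $K_{\min}=\min_{j\ne j^*}K_j$. Draw $U$ uniformly from $[0,1]$, and play once each inferior RAT with $U\le K_{\min}/K_j$. The seed is the selected set. This experiment has $I(\xi)\ge K_{\min}$ and $\ell(\xi)=K_{\min}\Psi(K)$, so

$$C^*\le\Psi(K).\tag{16}$$

Pinsker's inequality gives $K_j\ge2\Delta_j^2$, and (6) follows. ∎

### B. Proofs for Section IV

***Proof of Proposition 1:*** Each conditional divergence increases with the alternative mean $\mu'>\mu$. So $I(\xi)$ equals the divergence at $\mu'=\mu^*$. A visit that continues while the rate is $x$ has $m_x$ expected slots after its first, and each contributes $d_x$. Truncated versions of the visit rules described after the proposition show that $C^*$ is at most (7).

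For the converse, fix $\mu'>\mu^*$. Compute $d$, $d_x$ and $\bar d$ with $\mu'$ in place of $\mu^*$, and let $r$ be the resulting minimum in (7). Put $u_x=rd_x-\Delta$. Since $\pi(0)u_0+\pi(1)u_1\le0$, at most one $u_x$ is positive. Define

$$\varphi(x)=\frac{\max(u_x,0)}{(1-\beta)(1-\pi(x))}.$$

Substitution, using the definition of $r$, gives

$$u_x+P\varphi(x)\le\varphi(x)\quad(x=0,1),\qquad rd+\pi\varphi\le c+\Delta.\tag{17}$$

Consider $r$ times the accumulated conditional divergence, minus the accumulated loss, plus $\varphi$ of the last rate seen on the inferior RAT. This process starts at zero. Charge $c$ at the start of each visit.

By (17), continuing a visit has nonpositive drift. For a new visit at lag $k$, put $a=1-\beta^k$, with $a=1$ for the first visit. Convexity bounds its divergence by $ad$. Since $\varphi\ge0$, its drift is at most $a(rd+\pi\varphi)-c-\Delta\le0$.

Hence $r$ times the divergence is at most $\ell(\xi)$ for every experiment. Letting $\mu'\downarrow\mu^*$ proves (7).

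Now apply the same argument with a fictitious handover cost $c'$, large enough that $r=\Delta/\bar d$. With (10), it gives

$$(\Delta/\bar d-o(1))\ln t\le\Delta\,E[T^j(t)]+c'\,E[\text{number of visits to }j].$$

Letting $\mu'\downarrow\mu^*$ proves the claim about $o(\ln t)$ switches. Comparing the terms of (7), and using $\max_x(d_x-\bar d)\ge0$, gives (8). ∎

***Proof of Proposition 2:*** The block construction above approximates any stationary process, on finite windows, by channels with the same mean. Mixing in a vanishing mass at rate 1 makes a mean of $\mu^*$ strictly larger. To bound $I(\xi)$ from above, we may therefore use any stationary alternative with mean at least $\mu^*$.

*i)* The upper bound is (16). For the lower bound, use the process that is identically 1 with probability $\Delta_j/(1-\mu^j)$ and otherwise follows $\theta_j$. Its mean is $\mu^*$, and the divergence to it is at most $L_j\Pr(n_j\ge1)$. Thus $\Pr(n_j\ge1)\ge I(\xi)/L_j$ for each $j$, which gives $\ell(\xi)\ge I(\xi)\Psi(L)$.

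If $\nu_j$ is a point mass, the supremum of the probability that a law with mean above $\mu^*$ can give to that point is $e^{-L_j}$. So $K_j=L_j$.

*ii)* For a visit of $b$ slots with sample mean $\bar X$, and for $\zeta>0$, put

$$f=\ln\frac{1+\zeta-\bar X}{1+\zeta-\mu^*}.\tag{18}$$

Every alternative has $E[e^f]\le1$, so the divergence of the visit is at least $E_\theta[f]$. For small $\zeta$ and large $b$, this exceeds $(1-\delta)L_j$. Use such visits in the experiment behind (16), with $L$ in place of $K$. This gives $C^*\le(\Psi(L)+Cb)/(1-\delta)$, where $Cb$ does not depend on the costs. The claim follows from i), since $\Psi(L)\to\infty$.

*iii)* I.i.d. alternatives give $I(\xi)\le K_jE[n_j]$ for every $j$. Hence $C^*\ge\sum_{j\ne j^*}\Delta_j/K_j$, which matches (16).

*iv)* Put $u=1+\zeta-\mu$ and $v=\sigma^2/(2u)$. Use one visit of $b=\lceil z/\Delta\rceil$ slots, where $z>v$. Taylor expansion of (18) gives $E[f]=(\Delta/u)(1-v/z+o(1))$, and the loss is $c+z+o(1)$. Therefore

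$$\limsup_{\Delta\to0}\Delta C^*\le u\min_{z>v}\frac{z(c+z)}{z-v}=u\big(\sqrt v+\sqrt{v+c}\big)^2.$$

Letting $\zeta\to0$ gives the upper bound.

For the lower bound, let $\nu$ be the true rate law and fix $a\in(0,1)$. For small $\Delta$, the law $\nu'(x)=\nu(x)\big(1+a\Delta(x-\mu)/\sigma^2\big)$ has mean $\mu+a\Delta$. Mix the i.i.d. process with marginal $\nu'$ with the constant process 1, giving the latter weight $(1-a)\Delta/(1-\mu-a\Delta)$. The mixture has mean $\mu^*$. Uniformly over experiments,

$$I(\xi)\le(1+o(1))\Big[\frac{a^2\Delta^2}{2\sigma^2}E[n]+\frac{(1-a)\Delta}{1-\mu}\Pr(n\ge1)\Big].$$

Since $\ell(\xi)\ge\Delta E[n]+c\Pr(n\ge1)$, it follows that

$$\liminf_{\Delta\to0}\Delta C^*\ge\min\Big\{\frac{2\sigma^2}{a^2},\ \frac{c(1-\mu)}{1-a}\Big\}.$$

The choice $a=2\sigma\big/\big(\sigma+\sqrt{\sigma^2+2c(1-\mu)}\big)$ makes both terms equal to the claimed limit. ∎
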